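# An Accelerated Feasible Method for Two-Sided Convex Approximations

Claude

*Autonomous unpublished manuscript*

This note asks how fast a program with infinitely many constraints can be solved from convex approximations formed at admissible points. Blum and Oettli [1] carried the method of feasible directions [2], [3] over to this setting and showed that its cluster points are stationary. For convex data, a Slater point and a quadratic approximation error, their Theorem 3 bounds the error after $k$ steps by $O(1/k)$. Apart from a strongly convex case, that theorem requires the approximations to lie below the functions.

We admit approximations whose error is of any order $\nu>1$ and of either sign. The admissible domain, and the objective on it, must be convex, but the constraint functions need not be. We assume a Hilbert norm, Lipschitz data, a Slater-type condition and known constants. With $\beta=(3\nu-2)/2$, a deterministic feasible method then has error $k^{-\beta}2^{O(\log^*k)}$, and a randomized one has expected error $O(k^{-\beta})$. Here $\log^*k$ is the number of times $\log_2$ must be applied to $k$ to reach a number $\le1$. The order $k^{-\beta}$ cannot be improved uniformly in the dimension. In the case $\nu=2$ of [1] it is $k^{-2}$. Some restriction on the norm is needed for such a rate [4].

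Feasible methods with rate $O(1/k)$ are analysed in [5]. The accelerated methods of [6], [7], [8] for constrained problems rely on convex constraint functions, whose linearizations are global lower bounds, and may pass through inadmissible points. For Taylor approximations of a smooth objective, the order $k^{-\beta}$ is attained in [9], [10]. General two-sided approximations are studied in [11]. They do not directly supply the lower bounds on which acceleration rests. For $\nu=2$ and no functional constraints, the Catalyst scheme [12] overcomes this at the rate $k^{-2}\log^2k$, and [13] removes the logarithm by randomization. To our knowledge the deterministic estimate below is new even in that case, and both estimates are new for the general problem.

We consider

$$\text{(P)}\qquad \min\{F(x)\mid x\in C,\ f(t,x)\le0\ \ \forall t\in T\}.$$

Here $C$ is a compact convex subset of a real Hilbert space, of diameter at most $D$, the set $T$ is a compact metric space, and $f$ is continuous. We write $S$ for the admissible domain, $\hat F$ for the optimal value, and

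$$G(x)=\max\{0,\max_{t\in T}f(t,x)\}.$$

For each $x\in S$ there are approximations $\Phi(x,\xi)$ and $\phi(t,x,\xi)$, convex in $\xi\in C$ and continuous in $(t,\xi)$. We suppose that $D$, numbers $\nu>1$ and $M,L,s>0$, and a point $x^0\in S$ are known, with the following properties.

**(A1)** For all $x\in S$, $\xi\in C$, $t\in T$,
$$|\Phi(x,\xi)-F(\xi)|\le M|\xi-x|^\nu,\qquad |\phi(t,x,\xi)-f(t,\xi)|\le M|\xi-x|^\nu .$$

**(A2)** $F$ and all $f(t,\cdot)$ are $L$-Lipschitz on $C$. The set $S$ is convex, and $F$ is convex on $S$.

**(A3)** $\big(sx+G(x)x^0\big)/\big(s+G(x)\big)\in S$ for all $x\in C$.

For convex constraints, (A3) follows from Slater's condition $f(t,x^0)\le-s$ for all $t$. It also covers convex domains with a nonconvex description, as in [14]. Indeed, let $S=C\cap\tilde S$, where $\tilde S$ is closed and convex and contains the ball of radius $\rho$ about $x^0$. If $\operatorname{dist}(x,\tilde S)\le aG(x)$ on $C$, then (A3) holds with $s=\rho/a$. An example is the constraint $1-x_1x_2\le0$ on $[\frac12,2]^2$.

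Condition (A1) holds with $\nu=2$ for linearizations of functions with Lipschitz gradient. It also holds for Gauss–Newton approximations of a Lipschitz convex function composed with a map with Lipschitz derivative. For convex functions with Lipschitz $p$-th derivative, the regularized Taylor polynomials of [15] give $\nu=p+1$, hence $\beta=(3p+1)/2$.

Throughout, $c\ge1$ denotes constants depending only on $\nu$, and $B(x,r)$ is a closed ball. We put

$$\Lambda=1+LD/s,\qquad M_1=8\Lambda^{\nu+2}M .$$

We first remove the constraints by a radial construction in the spirit of [16], [17]. Translate so that $x^0=0$, and define for $x\in C$

$$\gamma(x)=\min\{\theta\ge1\mid x/\theta\in S\},\qquad \pi(x)=x/\gamma(x).$$

A *step at $x$* consists of one exact line search, which finds the last admissible point $\pi(x)$ of $[x^0,x]$, and one request for the approximations at $\pi(x)$. The first step is always taken at $x^0$. As in Theorem 3 of [1], convex programs built from functions already known are solved exactly, and only steps are counted.

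The iterate $x^k$ is the point with least value of $F$ among the points $\pi(x)$ found in the first $k$ steps. Thus $x^k\in S$, and $\delta^k=F(x^k)-\hat F$ is nonincreasing.

**Lemma 1:** *There is a continuous convex function $H$ on $C$, equal to $F$ plus a constant on $S$, such that*

$$F(\pi(x))-\hat F\le H(x)-\min_CH\qquad\forall x\in C.\tag{1}$$

*Every solution of (P) minimizes $H$ on $C$. A step at $x$ yields a continuous convex function $H_x$ with*

$$H(\xi)\le H_x(\xi)\le H(\xi)+M_1|\xi-x|^\nu\qquad\forall\xi\in C.\tag{2}$$

Proof: By (A3), $\gamma\le1+G/s\le\Lambda$. Applying this at $x/\theta$ gives

$$\gamma(x)\le\theta\,\gamma(x/\theta)\le\theta+\theta\,G(x/\theta)/s\qquad(\theta\ge1).\tag{3}$$

For $\theta=\gamma(x')$ we have $G(x'/\theta)=0$, so (3) gives $\gamma(x)\le\gamma(x')+L|x-x'|/s$. Hence $\gamma$ is $(L/s)$-Lipschitz and $\pi$ is $\Lambda$-Lipschitz.

The function $F_0=F-F(0)+2LD$ takes its values in $[LD,3LD]$. Put

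$$H(x)=\gamma(x)F_0(\pi(x)),\qquad W=F_0+(4LD/s)\,G .$$

Then $H=F_0$ on $S$ and $H\ge F_0\circ\pi$. This proves (1) and the assertion about solutions of (P).

For $\theta\ge1$ and $\gamma=\gamma(x)$, the Lipschitz condition gives

$$\theta F_0(x/\theta)-H(x)\ge(\theta-\gamma)F_0(\pi(x))-LD|\theta-\gamma| .$$

The right side is nonnegative for $\theta\ge\gamma$, and at least $-4LD(\gamma-\theta)$ for $\theta<\gamma$. The first fact shows that $H(x)$ is the minimum of $\theta F_0(x/\theta)$ over all $\theta\ge1$ with $x/\theta\in S$. This is a partial minimum of the perspective of a convex function, so $H$ is convex. Both facts together with (3) show that

$$H(x)=\min_{1\le\theta\le\Lambda}\theta\,W(x/\theta),$$

with the minimum attained at $\theta=\gamma(x)$.

Now let $z=\pi(x)$ and

$$W_z(u)=\Phi(z,u)-F(0)+2LD+\frac{4LD}{s}\max\{0,\max_t\phi(t,z,u)\}+4\Lambda M|u-z|^\nu .$$

This function is convex, and (A1) gives $W\le W_z\le W+8\Lambda M|\cdot-z|^\nu$. Therefore

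$$H_x(\xi)=\min_{1\le\theta\le\Lambda}\theta\,W_z(\xi/\theta)$$

is continuous, convex and at least $H(\xi)$. The choice $\theta=\gamma(\xi)$ gives $H_x(\xi)\le H(\xi)+8\Lambda^2M|\pi(\xi)-\pi(x)|^\nu$, which implies (2). q.e.d.

The method will call itself on smaller problems. A *subproblem* consists of a nonempty closed convex set $Q\subset C$, a bound $R>0$ on its diameter, a known continuous convex function $q$ on $Q$, and an accuracy $\varepsilon>0$. With $\Psi=H+q$, the *error* of $u\in Q$ is $\Psi(u)-\min_Q\Psi$. To solve the subproblem is to find a point with error at most $\varepsilon$. Its *size* is

$$n=(M_1R^\nu/\varepsilon)^{1/\beta}.$$

By (2), a subproblem of size $n\le1$ is solved in one step: take any $x\in Q$ and minimize $H_x+q$ over $Q$. One step also supplies the value $H(x)=H_x(x)$. All free choices are made by fixed rules.

Fix $Q$, $q$, a point $y\in Q$ and numbers $\lambda,r>0$. Put

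$$h_0(\xi)=\tfrac\lambda2|\xi-y|^2,\qquad V=\Psi+h_0,\qquad e=\lambda r^2/8,$$

and let $p_0$ minimize $V$ on $Q$. Starting from $w_0=y$, let $w_{l+1}$ minimize $V$ on $Q\cap B(w_l,r)$ with accuracy $e$. We call these the subproblems *of the first kind*. Stop at the first $l$ with $V(w_{l+1})\ge V(w_l)-e$, and put $z_0=w_l$. The next lemma is an inexact form of the finite termination of ball steps [18].

**Lemma 2:** *We have $V(z_0)-V(p_0)\le\lambda r^2/4$ and $|z_0-p_0|\le r$. At most $5+3|z_0-y|^2/r^2$ subproblems of the first kind are used.*

Proof: Strong convexity gives $V(\xi)-V(p_0)\ge\frac\lambda2|\xi-p_0|^2$ on $Q$.

Suppose that the process continues past the index $i+1$. Then $d=V(w_{i+1})-V(p_0)>e$. For $e/d<\tau\le1$, the point $(1-\tau)w_{i+1}+\tau p_0$ has value less than $V(w_{i+1})-e$, so it lies outside $B(w_i,r)$. Letting $\tau$ decrease to $e/d$, we obtain for $\tau=e/d$

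$$r^2\le(1-\tau)|w_{i+1}-w_i|^2+\tau|p_0-w_i|^2-\tau(1-\tau)|p_0-w_{i+1}|^2 .$$

Since $|w_{i+1}-w_i|\le r$ and $\tau|p_0-w_{i+1}|^2\le2e/\lambda=r^2/4$, it follows that

$$|p_0-w_{i+1}|^2\le|p_0-w_i|^2-\tfrac34r^2 .$$

The process therefore stops after at most $2+\frac43|p_0-y|^2/r^2$ subproblems.

At the stop, $V(z_0)$ exceeds the minimum of $V$ on $Q\cap B(z_0,r)$ by at most $2e=\lambda r^2/4$. If $|z_0-p_0|>r$, a move of length $r$ towards $p_0$ would lower $V$ by more than $\lambda r^2/2$, which is impossible. So $p_0$ lies in this ball, and the first two assertions follow. The third follows from $|p_0-y|^2\le2|z_0-y|^2+2r^2$. q.e.d.

The vector $\lambda(y-z_0)$ is only near a subgradient of $\Psi$, and its error would accumulate in an accelerated method. We correct it by adding stiffer and stiffer quadratic terms, an idea used in [19], [20] to make gradients small. What matters here is that the corrections become cheaper as they become more accurate.

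Fix $b\ge8$, depending only on $\nu$, with $b^{\nu-1}\ge2^{\beta+2}$. For $j\ge0$ put $r_j=b^{-j}r$ and $\lambda_j=(b/4)^j\lambda$. Given $h_j$ and $z_j$, define

$$g_j=-\nabla h_j(z_j),\qquad h_{j+1}(\xi)=h_j(\xi)+\tfrac12(\lambda_{j+1}-\lambda_j)|\xi-z_j|^2 .$$

Let $z_{j+1}$ minimize $\Psi+h_{j+1}$ on $Q\cap B(z_j,r_j)$ with accuracy $\lambda_{j+1}r_{j+1}^2/2$. These are the subproblems *of the second kind*. In both kinds, the diameter bound is twice the radius of the ball.

**Lemma 3:** *Let $m_0=(2^{\nu+3}bM_1r^{\nu-2}/\lambda)^{1/\beta}$. The subproblems of the first kind have size at most $m_0$, and the one defining $z_{j+1}$ has size at most $2^{-j}m_0$. Moreover*

$$|g_j-g_{j-1}|\le4^{-j}b\lambda r\qquad(j\ge1),\tag{4}$$

*and the limit $g=\lim g_j$ satisfies*

$$\Psi(z_0)+\frac\lambda2|z_0-y|^2+\frac{|g|^2}{2\lambda}\le\Psi(\xi)+\langle g,y-\xi\rangle+b^2\lambda r^2\qquad\forall\xi\in Q.\tag{5}$$

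Proof: The $\beta$-th powers of the sizes are $m_0^\beta/b$ and $m_0^\beta(4b^{1-\nu})^j$ respectively, and $4b^{1-\nu}\le2^{-\beta}$.

The function $h_j$ is quadratic with Hessian $\lambda_jI$. Let $p_j$ minimize $\Psi+h_j$ on $Q$. We show by induction that $|z_j-p_j|\le r_j$; the case $j=0$ is Lemma 2. Adding the two inequalities that compare the minimizers $p_j$ and $p_{j+1}$ with each other gives

$$|p_{j+1}-z_j|\le|p_j-z_j|\le r_j .$$

Thus the ball used for $z_{j+1}$ contains $p_{j+1}$, and strong convexity gives $|z_{j+1}-p_{j+1}|\le r_{j+1}$.

Since $\nabla h_{j+1}(z_j)=\nabla h_j(z_j)$, we have $g_{j+1}-g_j=-\lambda_{j+1}(z_{j+1}-z_j)$. Together with $|z_{j+1}-z_j|\le r_j$ this proves (4). Also $z_j$ and $p_j$ converge to a common limit $z\in Q$ with $|z-z_0|\le2r$.

The vector $-\nabla h_j(p_j)$ is a subgradient of $\Psi$ on $Q$ at $p_j$. It differs from $g_j$ by at most $\lambda_jr_j\to0$. By continuity, $g$ is a subgradient at $z$. Hence, for $\xi\in Q$,

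$$\Psi(\xi)+\langle g,y-\xi\rangle\ge\Psi(z)+\langle g,y-z\rangle=V(z)+\frac{|g|^2-|\lambda(y-z)-g|^2}{2\lambda}.$$

Lemma 2 gives $V(z)\ge V(z_0)-\lambda r^2/4$. Since $g_0=\lambda(y-z_0)$,

$$|\lambda(y-z)-g|\le\lambda|z_0-z|+|g_0-g|\le(2+b/3)\lambda r\le b\lambda r .$$

These estimates give (5). q.e.d.

We can now define a *cycle* for a subproblem $(Q,R,q,\varepsilon)$ of size $n$. It is an accelerated proximal iteration [21] with fixed parameters, whose inner work is bounded in total, as in [9]. Given an integer $N\ge1$, put

$$\eta=\frac{\varepsilon}{7b^2},\qquad\lambda=\frac{\eta N^2}{R^2},\qquad r=\frac{R}{N^{3/2}} .$$

Then $\lambda r^2=\eta/N$, and in Lemma 3

$$m_0=\kappa n/N,\qquad\text{where }\kappa=(7\cdot2^{\nu+3}b^3)^{1/\beta}.\tag{6}$$

The cycle starts from a point $u_N=v_N\in Q$. For $i=N,\dots,4N-1$, apply the two constructions above at

$$y_i=\frac{iu_i+v_i}{i+1},$$

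and set

$$u_{i+1}=z_0,\qquad v_{i+1}=\operatorname{proj}_Q\Big(v_i-\frac N{2\lambda}\tilde g\Big).$$

The result of the cycle is $u_{4N}$. At each index only $g_0,\dots,g_J$ are computed, and $\tilde g$ is formed by one of two rules.

**(D)** $J=\lceil\log_4\sqrt N\,\rceil$ and $\tilde g=g_J$.

**(R)** $J$ is drawn independently of the past, with $\mathbb P(J=j)=2^{-j}$ for $j\ge1$, and $\tilde g=g_0+2^J(g_J-g_{J-1})$.

Rule (R) is the multilevel Monte Carlo device used for proximal points in [22], [13].

Let $\xi^*$ be a fixed minimizer of $\Psi$ on $Q$. Let $\Delta_i$ be the error of $u_i$, and let $\omega_i=\tilde g-g$ at the index $i$. Put

$$Y=\frac1N\sum_i\langle\omega_i,\xi^*-v_i\rangle,\qquad Z=\frac1{Nr^2}\sum_i|u_{i+1}-y_i|^2 .$$

**Lemma 4:** *A cycle uses at most $N(15+3Z)$ subproblems of the first kind, and*

$$4\Delta_{4N}+\tfrac12\eta Z\le\Delta_N+\big(1+\tfrac{27}2b^2\big)\eta+Y.\tag{7}$$

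*Under (D), $|Y|\le b\eta$. Under (R), $\mathbb P(|Y|>\tau b\eta)\le2\exp(-\tau^2/6)$ for all $\tau>0$.*

Proof: The count follows from Lemma 2. By (4), rule (D) gives $|\omega_i|\le b\lambda r/(3\sqrt N)$. Under (R), $|\omega_i|\le(\frac13+\frac12)b\lambda r$, and $\omega_i$ has conditional mean zero given the past, because $g_0+\sum_{j\ge1}(g_j-g_{j-1})=g$. We have $|\xi^*-v_i|\le R$ and $\lambda rR=\eta\sqrt N$. The two assertions on $Y$ now follow from the triangle inequality and from Azuma's inequality, respectively.

Add $i$ times (5) at $\xi=u_i$ to (5) at $\xi=\xi^*$. This gives

$$(i+1)\Big(\Delta_{i+1}+\frac\lambda2|u_{i+1}-y_i|^2+\frac{|g|^2}{2\lambda}\Big)\le i\Delta_i+\langle g,v_i-\xi^*\rangle+(i+1)b^2\lambda r^2 .$$

The projection is nonexpansive, and $|\tilde g|^2\le2|g|^2+2b^2\lambda^2r^2$. Hence

$$\langle\tilde g,v_i-\xi^*\rangle\le\frac\lambda N\big(|v_i-\xi^*|^2-|v_{i+1}-\xi^*|^2\big)+\frac{N|g|^2}{2\lambda}+\frac N2b^2\lambda r^2 .$$

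Insert $g=\tilde g-\omega_i$ in the first inequality and use the second. The terms in $|g|^2$ may be dropped, since $i+1\ge N$. Summing over the $3N$ indices, with $N\le i+1\le4N$, we obtain

$$4N\Delta_{4N}+\tfrac12N^2\lambda r^2Z\le N\Delta_N+\frac{\lambda R^2}N+\frac{27}2N^2b^2\lambda r^2+NY .$$

Division by $N$ gives (7). q.e.d.

Rule (D) needs about $\log N$ corrections at each index. Because their sizes decrease geometrically, this number is added to the cost of the inner subproblems instead of multiplying it. We therefore choose inner subproblems of logarithmic size and proceed recursively.

**Lemma 5:** *Every subproblem of size $n$ can be solved deterministically in at most $1+n\,c_0^{\log^*n}$ steps, where $c_0\ge1$ depends only on $\nu$.*

Proof: Let $m,K\ge1$, and suppose that every subproblem of size $n\le m$ can be solved in $1+Kn$ steps. This is true for $m=K=1$. It suffices to prove the same statement with $2^m$ and $c_0K$ in place of $m$ and $K$.

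Let $m<n\le2^m$, and assume first that a point with error at most $2\varepsilon$ is known. Run one cycle from it, with rule (D) and

$$N=\lceil\kappa n/m\rceil\le(\kappa+1)n/m .$$

Since $1+b\le b^2/2$, the right side of (7) is at most $2\varepsilon+14b^2\eta=4\varepsilon$. Thus $\Delta_{4N}\le\varepsilon$ and $Z\le56b^2$.

By (6), $m_0\le m$. Each subproblem of the first kind costs at most $3+Km$ steps, including the two values needed for the stopping test. By Lemma 3, the subproblems of the second kind at one index cost at most

$$\sum_{j=0}^{J-1}(1+2^{-j}Km)\le J+2Km$$

steps. Moreover $J\le cm$, because $N\le(\kappa+1)2^m$. The cycle therefore costs at most

$$N(15+168b^2)(3+Km)+3N(J+2Km)\le cKn$$

steps.

If no such starting point is known, let $I$ be the least integer with $2^{-I/\beta}n\le m$. Solve the subproblem with accuracy $2^I\varepsilon$, in at most $1+Km$ steps. Then run cycles for the accuracies $2^i\varepsilon$, $i=I-1,\dots,0$. Their sizes $2^{-i/\beta}n$ lie in $(m,2^m]$ and form a geometric sequence. The total cost is at most $1+c_0Kn$. q.e.d.

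**Theorem 1:** *Under (A1)–(A3) there is a deterministic method, with $x^k\in S$ and $F(x^k)$ nonincreasing, such that*

$$\delta^k\le c^{\,1+\log^*k}\,\frac{M_1D^\nu}{k^\beta}\qquad(k\ge2).$$

Proof: In stage $l=0,1,\dots$ solve the subproblem with $Q=C$, $R=D$, $q=0$ and size $2^l$, and then take one step at its solution. By (1), we have $\delta^k\le2^{-l\beta}M_1D^\nu$ once this stage is complete.

Stage $0$ takes two steps. By Lemma 5, the stages $0,\dots,l+1$ together take at most $12\cdot2^l\,c_0^{\log^*2^{l+1}}$ steps. Let $l$ be the last stage completed within $k$ steps. Then either $2^{l+1}>k$ or $k<12\cdot2^l\,c_0^{\log^*k}$. In both cases $2^l\ge k/(12c_0^{\log^*k})$, which gives the assertion. q.e.d.

With rule (R) no recursion is needed, and the extra factor disappears.

**Theorem 2:** *Under (A1)–(A3) there is a randomized method, with $x^k\in S$ and $F(x^k)$ nonincreasing in every run, such that*

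$$\mathbb E\,\delta^k\le c\,\frac{M_1D^\nu}{k^\beta}\qquad(k\ge2).$$

Proof: Take $Q=C$, $R=D$, $q=0$ and $\varepsilon_l=2^{-l}M_1D^\nu$. The corresponding size is $n_l=2^{l/\beta}$. Stage $0$ solves the subproblem of size $1$. Stage $l\ge1$ runs one cycle from the preceding result, with accuracy $\varepsilon_l$, rule (R) and $N=\lceil\kappa n_l\rceil$. Every stage ends with a step at its result. Let $E_l$ be the error of that result, and $K_l$ the number of steps taken up to then. Thus $K_0=2$.

Write $\|\cdot\|$ for the $L^{4\beta}$-norm of a random variable, and note that $4\beta>2$. In stage $l$, Lemma 4 gives $\|Y\|\le c\varepsilon_l$. So (7) implies

$$\|E_l\|\le\tfrac14\|E_{l-1}\|+c\varepsilon_l,\qquad\|Z\|\le c\big(1+\|E_{l-1}\|/\varepsilon_l\big).$$

Since $E_0\le\varepsilon_0$, induction gives $\|E_l\|\le c\varepsilon_l$ and $\|Z\|\le c$.

By (6), every inner subproblem takes one step. Stage $l$ therefore takes at most $1+3N(15+3Z)$ steps, plus the sum of $3N$ copies of $J$. As $\|J\|\le c$, we conclude that $\|K_l\|\le cn_l$.

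Let $l^*$ be the least index with $n_{l^*}\ge k$. By (1),

$$\delta^k\le E_{l^*}+\sum_{l<l^*}E_l\,\mathbf 1\{K_{l+1}>k\}.$$

The first term has mean at most $cM_1D^\nu k^{-\beta}$. By the Cauchy–Schwarz and Markov inequalities, the term with index $l$ has mean at most

$$c\,\varepsilon_l\,(n_l/k)^{2\beta}=c\,M_1D^\nu\,2^lk^{-2\beta}.$$

Finally, $\sum_{l<l^*}2^l\le2k^\beta$. q.e.d.

Theorem 3 of [1] also gives a linear rate when the approximations are strongly convex. The following counterpart needs only quadratic growth of the objective, and its dependence on the condition number is essentially a square root.

**Theorem 3:** *Let (A1)–(A3) hold with $\nu=2$, and let $\hat S$ be the solution set of (P). Suppose that $F(x)-\hat F\ge\mu\operatorname{dist}(x,\hat S)^2$ on $S$, with a known $\mu>0$. Put $n=(8M_1/\mu)^{1/2}$. Then a deterministic method with $x^k\in S$ achieves, for $l=0,1,\dots$,*

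$$\delta^k\le2^{-l}M_1D^2\qquad\text{whenever }k\ge2+l\,\big(2+n\,c_0^{\log^*n}\big).$$

Proof: After two steps we have $z\in S$ with $F(z)-\hat F\le\varepsilon=M_1D^2$. The set $Q=C\cap B(z,\sqrt{\varepsilon/\mu})$ contains a solution of (P), hence a minimizer of $H$ on $C$. The subproblem on $Q$ with $q=0$, $R=2\sqrt{\varepsilon/\mu}$ and accuracy $\varepsilon/2$ has size $n$. Solve it by Lemma 5 and take one more step. By (1), this gives a point of $S$ with error at most $\varepsilon/2$, and the argument can be repeated. q.e.d.

It remains to show that the exponent $\beta$ is the right one. We use the maximum of affine functions due to Nemirovski and Yudin [23], with random directions as in [24]. No smoothing is needed, because the approximations may be nonsmooth. A line search may reveal the values of the data on an entire segment of $C$.

**Theorem 4:** *Let $\nu>1$, $M>0$ and $k\ge1$, and let $C$ be a Euclidean unit ball of sufficiently large dimension. Consider any method, randomized or not, that makes at most $k$ line searches and $k$ requests for approximations. There is a problem satisfying (A1)–(A3) with $x^0=0$, $D=2$, $L=M$, $s=1$ on which its expected error is at least*

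$$\tfrac18\,16^{1-\nu}M\,(2k+1)^{-\beta}.$$

*The data may be taken convex, with jointly continuous approximations from below.*

Proof: Put $n=2k+1$, $\sigma=1/(2n^{3/2})$ and $a=\frac M2(\sigma/8)^{\nu-1}$. Take $n$ disjoint blocks of $m\ge64n^2/\sigma^2$ coordinates. Choose a coordinate vector $e_j$ uniformly from the $j$-th block, independently for different $j$. Let $f=\phi=-1$, and define

$$\ell_j(x)=\langle e_j,x\rangle-j\sigma,\qquad d_j(x)=\max_i\ell_i(x)-\ell_j(x),$$

$$F=a\max_j\ell_j,\qquad\Phi(x,\xi)=a\max_j\Big\{\ell_j(\xi)-\frac{16}\sigma\max\{0,d_j(x)-\sigma/4\}\Big\}.$$

Comparison with an index active at $x$ gives $0\le F(\xi)-\Phi(x,\xi)\le2a|\xi-x|$. An index $j$ active at $\xi$ has $d_j(x)\le2|\xi-x|$, so the difference vanishes for $|\xi-x|\le\sigma/8$. This proves (A1). Conditions (A2) and (A3) hold because $a\le M$ and $S=C$. An index with $d_j(x)\ge\sigma/2$ is penalized by at least $4$, so it has no influence on $\Phi(x,\cdot)$ on $C$.

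Fix the random choices of the method. Number its line searches and requests together as rounds $1,\dots,2k$, and count its output as round $n$. Consider the run in which round $i$ is answered by the above formulas with only $\ell_1,\dots,\ell_i$ present. If the method is not defined on such answers, extend it arbitrarily.

Round $i$ names at most two points $x$, and they are independent of $e_j$ for $j\ge i$. For each of them,

$$\mathbb P\big(|\langle e_j,x\rangle|>\sigma/4\big)\le16/(m\sigma^2).$$

With probability at least $\frac12$, none of these at most $2n^2$ events occurs. In that case $\ell_i-\ell_j\ge\sigma/2$ for all $j>i$ at the point or on the segment of round $i$. All answers are then those of the true problem.

The output then has value at least $-a(n\sigma+\sigma/4)$. The point $-n^{-1/2}\sum_je_j$ has value $-a(n^{-1/2}+\sigma)$. So the error is at least $a/(2\sqrt n)$ with probability at least $\frac12$. Averaging over the random choices of the method, we find one choice of $e_1,\dots,e_n$ with expected error at least $a/(4\sqrt n)$. This is the stated bound. q.e.d.

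Theorems 2 and 4 settle the order in $k$ for randomized methods. We do not know whether deterministic methods can avoid the factor $c^{\log^*k}$ of Theorem 1, and we do not claim that the dependence on $\Lambda$ is best possible.

[1] E. Blum, W. Oettli: An extension of the method of feasible directions.

[2] M. Frank, P. Wolfe: An algorithm for quadratic programming. Naval Res. Logistics Quart. 3 (1956), 95–110.

[3] G. Zoutendijk: Methods of Feasible Directions. Elsevier, Amsterdam, 1960.

[4] C. Guzmán, A. Nemirovski: On lower complexity bounds for large-scale smooth convex optimization. arXiv:1307.5001.

[5] D. Boob, Q. Deng, G. Lan: Level constrained first order methods for function constrained optimization. arXiv:2205.08011.

[6] Z. Zhang, G. Lan: Solving convex smooth function constrained optimization is almost as easy as unconstrained optimization. arXiv:2210.05807.

[7] Q. Deng, G. Lan, Z. Lin: Uniformly optimal and parameter-free first-order methods for convex and function-constrained optimization. arXiv:2412.06319.

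[8] N. Doikov, Yu. Nesterov: High-order optimization methods for fully composite problems. SIAM J. Optim. 32 (2022).

[9] D. Kovalev, A. Gasnikov: The first optimal acceleration of high-order methods in smooth convex optimization. NeurIPS 2022.

[10] Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, A. Sidford: Optimal and adaptive Monteiro–Svaiter acceleration. NeurIPS 2022.

[11] D. Drusvyatskiy, A. D. Ioffe, A. S. Lewis: Nonsmooth optimization using Taylor-like models: error bounds, convergence, and termination criteria. Math. Programming 185 (2021).

[12] H. Lin, J. Mairal, Z. Harchaoui: Catalyst acceleration for first-order convex optimization: from theory to practice. J. Mach. Learn. Res. 18 (2018).

[13] Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford: RECAPP: Crafting a more efficient Catalyst for convex optimization. ICML 2022.

[14] J. B. Lasserre: On representations of the feasible set in convex optimization. Optim. Letters 4 (2010).

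[15] Yu. Nesterov: Implementable tensor methods in unconstrained convex optimization. Math. Programming 186 (2021).

[16] J. Renegar: "Efficient" subgradient methods for general convex optimization. SIAM J. Optim. 26 (2016).

[17] B. Grimmer: Radial subgradient method. SIAM J. Optim. 28 (2018).

[18] K. Gruntkowska, H. Li, A. Rane, P. Richtárik: The ball-proximal (="broximal") point method: a new algorithm, convergence theory, and applications. Preprint, 2025.

[19] Z. Allen-Zhu: How to make the gradients small stochastically. NeurIPS 2018.

[20] G. Lan, Y. Ouyang, Z. Zhang: Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. Preprint, 2023.

[21] O. Güler: New proximal point algorithms for convex minimization. SIAM J. Optim. 2 (1992).

[22] H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford: Stochastic bias-reduced gradient methods. NeurIPS 2021.

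[23] A. S. Nemirovski, D. B. Yudin: Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.

[24] J. Diakonikolas, C. Guzmán: Lower bounds for parallel and randomized convex optimization. arXiv:1811.01903.
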